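# The Price of Convexity in Deficit Round Robin Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Kuri and Singh configure a Deficit Round Robin (DRR) scheduler through a delay bound whose feasible set of quanta is convex. We determine how much capacity this approach must waste. The setting is one constant-rate server with $n$ leaky-bucket flows, real-valued quanta, and packets of any size up to a maximum. The *price* of a bound is the worst-case factor by which capacity must grow before the bound certifies delay targets that DRR can actually meet. Their bound has price between $n$ and $n+5$. We prove that every valid bound with convex feasible sets has price at least $(e-o(1))\ln n$, and we give a linear program with price at most $e\ln n+12$. If each flow's feasible set may be a union of $2^k$ convex sets, the optimal price is $(e+o(1))\ln\frac{n}{k+1}$ as $\frac{n}{k+1}\to\infty$. Finally, for convexity in the $a$-th powers of the quanta, the optimal price is bounded for each fixed $0<a<1$ and is $\Theta(n^{1-1/a}\ln^{1/a}n)$ for each fixed $a\ge1$.

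**Index Terms.** Deficit Round Robin, delay bounds, convexity, lower bounds.

## I. Introduction and Related Work

Deficit Round Robin [1] shares a link by granting each flow a quantum of service per round. Choosing quanta that meet delay targets is difficult because the worst-case delay is not a convex function of them. Mukherjee, Kuri and Singh [2] enlarge the delay bound of Tabatabaee and Le Boudec [3] until its feasible set becomes convex, and then optimize over that set. We ask how far any construction of this kind can be taken.

Earlier work supplies sharper bounds. Parekh and Gallager [4] and Burchard and Liebeherr [5] give service curves for Generalized Processor Sharing (GPS) that use the envelopes of competing flows. Bouillard [6] and [3] do the same for DRR. There are also direct procedures for choosing GPS weights [7] and DRR quanta [8]. These works do not measure the cost of requiring convexity, which leaves two questions:

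- **Limits:** How much capacity must every convex delay bound waste?
- **Remedies:** How much of this waste can binary variables or a change of variables remove?

Table I gives the answers for the model of Section II. The lower bounds are proved against the true worst-case delay, so a better analysis of DRR cannot avoid them. We know of no earlier lower bound covering all convex delay bounds, and of no earlier convex bound shown to have price $o(n)$.

**Table I.** Price in capacity. Here $x=n/(k+1)$ is large and $a$ is fixed.

| Class of bounds | Best price |
|---|---|
| The bound of [2], and the bound of [3] from which it is derived | between $n$ and $n+5$ |
| Convex in the quanta | $e\ln n-O(\ln\ln n)$ to $e\ln n+12$ |
| Unions of $2^k$ convex sets per flow | $e\ln x\pm O(\ln\ln x)$ |
| Convex in the logarithms of the quanta | at most $12$ |
| Convex in their $a$-th powers, $0<a<1$ | at most $4+8/(1-a)$ |
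| Convex in their $a$-th powers, $a\ge1$ | $\Theta(n^{1-1/a}\ln^{1/a}n)$ |

Three ideas are borrowed. Finding many feasible points in one convex piece and averaging them is the idea behind the midpoint lemma of Lubin, Zadik and Vielma [9]. The constant $e$ enters through a finite version of the classical $1/e$ oscillation criterion for delay equations; see [10]. Passing to logarithms to gain convexity is standard in power control [11].

Section II defines the model and the price. Section III bounds the true delay from both sides and evaluates the bound of [2]. Section IV proves the main lower bound. Section V gives matching constructions and treats changes of variables. Section VI concludes.

## II. System Model

### A. System Setup

A server of capacity $C$ serves $n\ge2$ flows, each with its own FIFO queue. In any closed interval of length $t$, flow $i$ sends finitely many packets, of total size at most $b_i+r_it$, where $r_i>0$. Packet sizes are arbitrary numbers in $(0,L]$, and $L\le b_i$ for all $i$. We call $(b,r,L)$ the *traffic description* and put $\rho=\sum_jr_j$.

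### B. Scheduling: Deficit Round Robin

The queues are visited in a fixed cyclic order, as in [3, Algorithm 1]. A visit to a non-empty queue $i$ adds $q_i$ to its deficit. Head packets are then sent, and their sizes deducted, for as long as they fit. When a queue empties, its deficit is reset to zero. Only transmissions take time. Between visits, every deficit lies in $[0,L)$.

As in the analysis of [2], the quanta are positive real numbers. We write $\theta=\sum_jq_j$, $q(K)=\sum_{j\in K}q_j$ and $b(K)=\sum_{j\in K}b_j$.

### C. Delay Requirements and the Price of a Bound

Let $W_i(q;C)$ be the supremum of the delay of a packet of flow $i$ over all conforming traffic. Targets $d_1,\dots,d_n>0$ are *achievable at capacity $c$* if some $q$ satisfies $W_i(q;c)\le d_i$ for all $i$.

A *test* assigns to every traffic description, capacity $C$, flow $i$ and target $d$ a set $F_i(d)\subseteq(0,\infty)^n$ such that
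$$q\in F_i(d)\ \Longrightarrow\ W_i(q;C)\le d .$$
It *accepts* the targets if $\bigcap_iF_i(d_i)\neq\emptyset$. The sublevel sets of any valid delay bound form a test. Conversely, the tests we construct grow with $d$, so they define delay bounds $\inf\{d:q\in F_i(d)\}$.

A test *works with factor $\kappa$* if, for every traffic description and every $c$, all targets achievable at capacity $c$ are accepted at capacity $\kappa c$. Its *price* is the infimum of such $\kappa$.

For an integer $k\ge0$, let $P(n,k)$ be the infimum of the price over tests in which each $F_i(d)$ is a union of at most $2^k$ convex sets. The case $k=0$ is the approach of [2]. General $k$ covers convex constraints with $k$ binary variables per flow and any number of continuous auxiliary variables.

## III. Delay Bound Analysis

We first bound $W_i$ from below and from above.

**Lemma 1.** *For all $q$ and $C$,*
$$C\,W_i(q;C)\ \ge\ \sum_j\min\Big\{b_j,\ b_i\frac{q_j}{q_i}\Big\}. \tag{1}$$

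*Proof.* See Appendix A.

Put $w_i(d)=r_i+b_i/d$. The next lemma is a DRR counterpart of the GPS service curve of [4], [5], and is close in spirit to [6]. We prove it directly because we need its explicit error term.

**Lemma 2.** *We have $W_i(q;C)\le d$ whenever*
$$\sum_j\min\Big\{\frac{b_j}{d},\ w_i(d)\frac{q_j}{q_i}\Big\}+\frac{\theta+nL}{d}\ \le\ C-\rho . \tag{2}$$

*Proof.* See Appendix B.

**Lemma 3.** *(i) If the targets are achievable at capacity $c$, then*
$$\rho\le c,\qquad \sum_{j:\,d_j\le t}b_j\le ct\quad(t>0),\qquad nL\le2c\,d_{\min}. \tag{3}$$
*(ii) They are achievable at capacity $c$ if $\sum_{j:\,d_j\le d_i}b_j+nL+\rho d_i<cd_i$ for every $i$.*

*Proof.* See Appendix C.

The closed-form bound $D_i$ of [3, Theorem 3], used in [2], holds under the rate condition $r_i\theta\le Cq_i$. We include this linear condition in the tests defined by $D_i$ and by the modified bound $\hat D_i$ of [2, Lemma 1]. Under it,
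$$b_i+\sum_{j\ne i}\Big(\Big\lfloor\frac{b_i+L}{q_i}\Big\rfloor q_j+q_j+L\Big)\le CD_i\le C\hat D_i=(b_i+L)\frac{\theta}{q_i}+\theta-q_i+(n-2)L . \tag{4}$$

**Lemma 4.** *The prices of $D_i$ and of $\hat D_i$ both lie in $[n,n+5]$.*

*Proof.* See Appendix D.

Thus undoing the modification made in [2] gains almost nothing in the worst case. The loss comes from ignoring the first term of the minimum in (1).

## IV. Limits of Convex Constraint Sets

The right side of (1) is concave in the ratios $q_j/q_i$. One competitor with a large quantum does little harm, because it soon runs out of data. A convex set that allows each of many competitors to be the large one also contains their average. At the average, the same total quantum is spread out and all of it is used. We repeat this effect over many scales of burst size.

**Theorem 1.** *There is an absolute constant $x_0$ such that, whenever $x=n/(k+1)\ge x_0$,*
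$$P(n,k)\ \ge\ e\ln x-10e\ln\ln x-20 .$$

The proof uses the following fact about sequences.

**Lemma 5.** *Let $V,T$ be positive integers, let $N=TV+1$, and let $\lambda>0$ satisfy $(eV/\lambda)^T>\lambda$. For any $\mu_1,\dots,\mu_N>0$ there is an index $\ell$ with*
$$\sum_{m=\max(1,\ell-V)}^{N}\mu_m\ \ge\ \lambda\mu_\ell .$$

*Proof.* See Appendix E.

*Proof of Theorem 1.*

**Step 1: Parameters.** Put $s=\lceil\ln x\rceil$ and
$$V=\lfloor s(\ln x-10\ln s)\rfloor,\quad \lambda=Ve^{1-1/s},\quad N=s^2V+1,\quad u=(k+1)s^2,\quad g=\Big\lfloor\frac{n}{Nu}\Big\rfloor .$$
For large $x$ we have $s\ge22$ and
$$1\le V<s^2,\quad \lambda\le3s^2,\quad N\le s^4,\quad g\ge\frac{x}{2s^6}\ge2,\quad \Big(1+\frac1s\Big)^V\le\frac{x}{s^{10}} . \tag{5}$$
Lemma 5 applies with $T=s^2$, because $(eV/\lambda)^T=e^s>\lambda$.

**Step 2: The instances.** There are $N$ levels. Level $\ell$ consists of $u$ groups of $g$ flows, all with burst $\beta_\ell=(1+1/s)^\ell$. Any remaining flows have burst $1$.

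A *scenario* $\omega$ selects one flow from each group. The selected flows are *urgent* and form a set $U(\omega)$. An urgent flow of level $\ell$ has target $(s+2)u\beta_\ell$. All other flows have a fixed target $d_\infty$ that exceeds every urgent target and $1+\sum_jb_j$. Choose $L$ and the rates so that $nL+\rho d_\infty<1$. The traffic description is the same in all scenarios.

Since $\sum_{m\le\ell}\beta_m<(s+1)\beta_\ell$, Lemma 3(ii) shows that every scenario is achievable at capacity $1$. Consider a test with at most $2^k$ convex pieces per set that works with factor $\kappa$. At capacity $\kappa$ it accepts each scenario $\omega$, say with quanta $q^\omega$.

**Step 3: One flow and one convex piece.** Let $\mu^\omega_m$ be the smallest quantum of an urgent flow of level $m$. Take the level $\ell$ given by Lemma 5, and an urgent flow $i$ of that level with $q_i^\omega=\mu_\ell^\omega$. Label $\omega$ with $i$ and with a convex piece of $F_i((s+2)u\beta_\ell)$ that contains $q^\omega$.

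There are at most $n2^k$ labels. Hence some set $A$ of scenarios, forming a fraction at least $1/(n2^k)$ of all scenarios, has a common label. From now on $i$ and $\ell$ refer to this label, and $\mathbb E_A$ is the average over $A$.

For each $\omega\in A$, choose numbers $0\le\xi_m^\omega\le\mu_m^\omega/\mu_\ell^\omega$ that vanish for $m<\ell-V$ and sum to exactly $\lambda$. Lemma 5 makes this possible.

**Step 4: Averaging.** Let $\bar q$ be the convex combination of the vectors $q^\omega$, $\omega\in A$, with weights proportional to $1/q_i^\omega$. It lies in the common piece, so
$$W_i(\bar q;\kappa)\le(s+2)u\beta_\ell . \tag{6}$$
For a flow $j$ of level $m$,
$$\frac{\bar q_j}{\bar q_i}=\mathbb E_A\Big[\frac{q_j^\omega}{q_i^\omega}\Big]\ \ge\ y_j:=\mathbb E_A\big[\xi_m^\omega\,\mathbf 1\{j\in U(\omega)\}\big].$$
Put $y_j=0$ for flows outside the levels. Each level has $u$ urgent flows, so $\sum_jy_j=u\lambda$.

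**Step 5: Few competitors run out of data.** Let $Z=\{j:\beta_\ell y_j>b_j\}$. A flow in $Z$ has level at least $\ell-V$, so $y_j>s^{10}/x$ by (5). Therefore
$$\frac{|Z|}{g}\le\frac{u\lambda x}{s^{10}g}\le\frac{6u}{s^2}=6(k+1).$$
In a uniformly random scenario the groups $G$ choose independently, so
$$\mathbb E\,2^{|Z\cap U(\omega)|}=\prod_G\Big(1+\frac{|Z\cap G|}{g}\Big)\le e^{6(k+1)} .$$
Conditioning on $A$ multiplies this expectation by at most $n2^k$. Jensen's inequality and $\log_2n\le k+1.5s$ now give
$$\mathbb E_A|Z\cap U(\omega)|\le k+\log_2n+9(k+1)\le11(k+1)+1.5s\le2s(k+1)=\frac{2u}{s}.$$
Every $\xi_m^\omega$ is at most $\lambda$, so $\sum_{j\in Z}y_j\le2u\lambda/s$.

**Step 6: The delay at the average.** By (6) and Lemma 1,
$$\kappa(s+2)u\beta_\ell\ \ge\ \beta_\ell\sum_{j\notin Z}y_j\ \ge\ \beta_\ell u\lambda\Big(1-\frac2s\Big).$$
Using $V/s\le s$, we obtain
$$\kappa\ge e\,\frac Vs\,e^{-1/s}\,\frac{s-2}{s+2}\ge e\,\frac Vs\Big(1-\frac5s\Big)\ge e(\ln x-10\ln s-6).$$
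Finally, $\ln s\le\ln\ln x+0.1$ and $7e<20$. ∎

**Remark 1.** A delay bound for flow $i$ does not see the targets of the other flows. Some restriction of this kind is necessary, since a single feasible point is a convex set. Theorem 1 survives two relaxations.

- The convex constraint of each flow may be chosen using $k$ bits of information about the other targets. The union of the $2^k$ possible sets is a test.
- A valid feasible set $F(d_1,\dots,d_n)$, with at most $2^k$ convex pieces, may depend on all targets, provided that relaxing a target never removes a solution. In the proof, take for $F_i(d)$ the set with target $d$ for flow $i$ and $d_\infty$ for all others.

## V. Optimization Problem

We use one elementary inequality twice. Suppose $\sigma_j\ge0$ and $\sum_{j:\,d_j\le t}\sigma_j\le c't$ for all $t>0$. If $f\ge0$ is continuous and non-increasing on $(0,\infty)$, then integrating over the level sets of $f$ gives
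$$\sum_j\sigma_jf(d_j)\le c'\int_0^\infty f(t)\,dt . \tag{7}$$

### A. Optimization: Linear Constraints

Fix an integer $1\le h<n$, and put $\kappa=e\ln(n/h)+12$ and $\gamma=C/\kappa$. For each set $E$ of flows with $|E|<h$ and $b(E)\le\gamma d$, let
$$K=\{j\notin E:\ b_j>\gamma d/n\},$$
and consider the two linear inequalities
$$\theta+nL\le3\gamma d,\qquad w_i(d)\,q(K)\le(C-\rho-5\gamma)\,q_i . \tag{8}$$
Let $F_i(d)$ be the union over $E$ of their positive solution sets. The flows outside $K$ are charged their whole bursts, and those in $K$ are charged through their quanta.

**Theorem 2.** *These sets form a test that works with factor $e\ln(n/h)+12$. In particular, $P(n,0)\le e\ln n+12$.*

*Proof.* The flows outside $K$ have total burst at most $2\gamma d$. So (8) implies (2), and the sets form a test.

Let the targets be achievable at capacity $c$, and let $C=\kappa c$, so that $\gamma=c$. Write $w_j=w_j(d_j)$ and $p=1/\ln(n/h)$. Choose
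$$q_j\ \propto\ w_j\,d_j^{-p},\qquad\text{scaled so that }\theta=\gamma d_{\min}. \tag{9}$$
The first inequality in (8) holds by (3).

Fix $i$, put $t_0=hd_i/n$, and take
$$E=\{j:\ d_j\le t_0,\ b_j>cd_i/n\}.$$
By (3), $b(E)\le chd_i/n$. Hence $b(E)\le\gamma d_i$ and $|E|<h$, so this set is allowed. Every $j\in K$ has $d_j>t_0$. Since $(n/h)^p=e$,
$$w_i\frac{q(K)}{q_i}=\sum_{j\in K}w_j\Big(\frac{d_i}{d_j}\Big)^p\le e\sum_{j:\,d_j>t_0}\Big(r_j+\frac{b_j}{d_j}\Big)\Big(\frac{t_0}{d_j}\Big)^p\le ec\Big(2+\frac1p\Big). \tag{10}$$
The last step uses $\rho\le c$, and (7) with $\sigma_j=b_j$ and $f(t)=t_0^p\max(t,t_0)^{-1-p}$, whose integral is $1+1/p$. The right side of (10) is at most $(\kappa-6)c\le C-\rho-5\gamma$. This is the second inequality in (8). ∎

For $h=1$ the only choice is $E=\emptyset$. Maximizing $\sum_iq_i$, the objective of [2], subject to (8) is then a linear program with $2n$ constraints besides positivity. Whenever the targets are achievable at capacity $C/\kappa$, formula (9) gives a feasible point without iteration. For $n=1000$ the price is below $31$, whereas that of $\hat D_i$ is at least $1000$.

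### B. Optimization: Binary Variables

**Corollary 1.** *For all sufficiently large $x=n/(k+1)$,*
$$e\ln x-10e\ln\ln x-20\ \le\ P(n,k)\ \le\ e\ln x+e\ln\ln x+17 .$$

*Proof.* The lower bound is Theorem 1, and the upper bound for $k=0$ is Theorem 2. For $k\ge1$, put $y=k/(2\log_2x)$ and $h=\lfloor y\rfloor+1$. For large $x$ we have $en/y\le4ex\log_2x\le x^2$. The number of sets $E$ is therefore at most
$$\sum_{l\le y}\binom nl\le\Big(\frac{en}{y}\Big)^y\le x^{2y}=2^k .$$
Also $n/h\le n/y\le4x\log_2x$. Apply Theorem 2, noting that $e\ln(4/\ln2)<5$. ∎

Since $P(n,k)$ is non-increasing in $k$, the price stays bounded as $n\to\infty$ exactly when $k=\Omega(n)$. Even a price of $o(\ln n)$ needs $n^{1-o(1)}$ binary variables in the constraint of some flow.

### C. Optimization: Change of Variables

For $a>0$, let $P_a(n)$ be the infimum of the price over tests whose sets are convex in the variables $z_j=q_j^a$. For $a=0$, use $z_j=\ln q_j$. Thus $P_1(n)=P(n,0)$.

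**Theorem 3.** *(i) For $0\le a<1$ and all $n\ge2$, $P_a(n)\le4+8/(1-a)$.*

*(ii) For each fixed $a\ge1$, $P_a(n)=\Theta\big(n^{1-1/a}(\ln n)^{1/a}\big)$ as $n\to\infty$.*

*Proof.* See Appendix F.

The variables used in [2] therefore lie exactly on the boundary between bounded and polynomial price. For $a<1$, the objective $\sum_iq_i$ is not concave in the new variables. One can instead minimize $\sum_ir_i/q_i$, which is convex in them.

## VI. Conclusion

For a single DRR server with real-valued quanta, the worst-case capacity factor of the convex method of [2] can be reduced from about $n$ to $(e+o(1))\ln n$, and no further. A bounded factor requires linearly many binary variables if the quanta remain the variables, but none if their square roots or logarithms are used.

These results concern capacity, and do not give an approximation ratio for the sum of the quanta. Theorem 1 is asymptotic and uses very widely spread bursts. The simpler instance in Appendix F gives $\Omega(\ln n)$ with burst ratios at most $\sqrt n$. The coefficient of $\ln\ln n$ remains open, as does the price when quanta must be integers or at least $L$.

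## Appendix

### A. Proof of Lemma 1

Cut the burst of each flow $j$ into packets so that no packet straddles a multiple of $q_j$. Each visit then sends exactly $q_j$, or all that remains.

Into an empty system, release at time $0$ the burst of the flow that follows $i$ in the cycle. Release all other bursts at time $\varepsilon$, during the first transmission. The last packet of flow $i$ is sent in its $R$-th visit, where $R=\lceil b_i/q_i\rceil$. By then every other flow $j$ has had $R$ visits and has sent $\min\{b_j,Rq_j\}$. Let $\varepsilon\to0$. ∎

### B. Proof of Lemma 2

Let $J$ be the set of indices at which the first term attains the minimum in (2), and let $K$ be its complement. Condition (2) forces $C>\rho$. Put $v=q(K)/(C-\rho)$. Then (2) also gives $vr_i\le q_i$.

Tag a packet of flow $i$ that arrives at time $\tau$. Divide its busy period into rounds, each ending when the scheduler leaves queue $i$. Only the first round can be incomplete. *Epoch* $l$ is the end of round $l$, at time $t_l$. Epoch $0$ immediately precedes the first arrival of the busy period, at time $t_0$, so all queues are empty at epoch $0$. Let the tagged packet be sent in round $m$.

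Write $S_j(l,l')$ for the data sent by flow $j$ between epochs $l$ and $l'$. Since deficits lie in $[0,L)$ at epochs,
$$S_j(l,l')\le(l'-l)q_j+L . \tag{11}$$
If queue $j$ is never empty from epoch $l$ to epoch $l'$, then also
$$S_j(l,l')\ge(l'-l)q_j-L . \tag{12}$$

**Step 1: A reference epoch.** Let $x$ minimize $t_l-vl$ over $0\le l\le m$. Put $\Delta=t_m-t_x$ and $M=\Delta-v(m-x)$, so that $M\ge0$. Then
$$t_x-t_l\le v(x-l)\quad(l\le x),\qquad t_m-t_l\le v(m-l)+M\quad(l\le m). \tag{13}$$

**Step 2: Service after the reference epoch.** We claim that every flow $j$ satisfies
$$S_j(x,m)\le b_j+r_j\Delta+q_j+L . \tag{14}$$
If $q_j\le vr_j$, this follows from (11) and $v(m-x)\le\Delta$. If queue $j$ is empty at epoch $x$, it follows from the arrival constraint.

Otherwise, let $y\le x$ be the least index such that queue $j$ is never empty from epoch $y$ to epoch $x$. Then $y\ge1$, and everything that $j$ sends after epoch $y$ arrived at or after time $t_{y-1}$. By (13) and $vr_j<q_j$,
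$$S_j(y,x)+S_j(x,m)\le b_j+r_j\Delta+q_j(x-y+1).$$
Subtracting the lower bound (12) on $S_j(y,x)$ proves (14).

**Step 3: Bounding $M$.** The server is busy throughout. Summing (14) over $J$ and (11) over $K$ gives
$$C\Delta\le b(J)+\rho\Delta+q(J)+(m-x)q(K)+nL .$$
Since $(m-x)q(K)=(C-\rho)(\Delta-M)$, we get
$$(C-\rho)M\le b(J)+q(J)+nL .$$

**Step 4: The tagged packet.** Let $f-1$ be the last epoch before epoch $m$ at which queue $i$ is empty. Then $\tau\ge t_{f-1}$, and the deficit of $i$ is not reset in rounds $f,\dots,m-1$.

If $f<m$, the deficit at epoch $m-1$ equals $(m-f)q_i-S_i(f-1,m-1)$ and is smaller than the head packet. By FIFO, that packet and those counted in $S_i(f-1,m-1)$ arrived in $[t_{f-1},\tau]$. Hence
$$(m-f)q_i\le b_i+r_i(\tau-t_{f-1}),$$
which also holds when $f=m$. Now (13) with $l=f-1$, together with $vr_i\le q_i$, gives
$$t_m-\tau\le v+M+\frac{vb_i}{q_i}\le\frac{b(J)+b_iq(K)/q_i+\theta+nL}{C-\rho}\le d .$$
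The last inequality follows from (2). The tagged packet has left by time $t_m$. ∎

### C. Proof of Lemma 3

(i) If $\rho>c$, the backlog can grow without bound, and so can some delay. If all flows with $d_j\le t$ release their bursts at time $0$, these bursts must be sent by time $t$. This proves the first two conditions.

For the third, we show that $cW_i(q;c)\ge nL/2$ for all $q$ and $i$. For $n=2$, one packet of size $L$ suffices. For $n>2$, let $m$ have the smallest quantum among the flows other than $i$. Put $R_j=\lceil L/q_j\rceil$ and $R=R_m$.

At time $0$, flow $m$ releases $R-1$ packets of size $q_m$ and a final packet that brings the total to $L$. It sends one packet per visit. Each flow $j\notin\{i,m\}$ releases one packet of size $L$ during transmission number $R-R_j+1$ of flow $m$. Its $R_j$-th visit then falls in the cycle after the last transmission of $m$.

Thus $n-2$ packets of size $L$ are sent consecutively. The visit to $i$ splits them into two runs, one of which has at least $(n-2)/2$ packets. A packet of flow $i$ of size $L$, arriving $\varepsilon$ after that run begins, has delay at least $nL/(2c)-\varepsilon$.

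(ii) Give quantum $\varepsilon^l$ to the flows with the $l$-th smallest distinct target. Consider (2) with $C=c$ and $d=d_i$. As $\varepsilon\to0$, both $\theta$ and the terms with $d_j>d_i$ tend to zero. The other terms of the sum are at most $b_j/d_i$. So (2) holds for all $i$ once $\varepsilon$ is small. ∎

### D. Proof of Lemma 4

The left side of (4) is at least $b_i\theta/q_i$. Acceptance by either bound therefore implies $\sum_ib_i/d_i\le C$. For $M>1$, take $b_i=M^i$ and $d_i=M^{i+1}/(M-1)$. With sufficiently small $L$ and rates, these targets are achievable at capacity $1$ by Lemma 3(ii). Acceptance requires $C\ge n(1-1/M)$. Let $M\to\infty$.

Conversely, let the targets be achievable at capacity $c$. Take $q_i$ proportional to $r_i+(b_i+L)/d_i$, with $\theta=L$. By (3), these numbers sum to at most $(n+3)c$. Hence
$$r_i\theta/q_i\le(n+3)c,\qquad(b_i+L)\theta/q_i\le(n+3)cd_i .$$
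The remaining terms of $C\hat D_i$ total at most $nL\le2cd_i$. So $C=(n+5)c$ suffices for $\hat D_i$, and hence for $D_i$. ∎

### E. Proof of Lemma 5

Suppose there is no such index. Put $S_\ell=\sum_{m\ge\ell}\mu_m$ and $\alpha_\ell=\mu_\ell/S_\ell\le1$. Then $\alpha_\ell>1/\lambda$ for all $\ell$. Since $S_{m+1}=(1-\alpha_m)S_m\le e^{-\alpha_m}S_m$, for $\ell>V$ we have
$$\alpha_\ell>\frac{S_{\ell-V}}{\lambda S_\ell}\ge\frac1\lambda\exp(\alpha_{\ell-V}+\dots+\alpha_{\ell-1}).$$
For $0\le t\le T$, let $\delta_t=\min_{\ell>tV}\alpha_\ell$. Using $e^z\ge ez$, for $t<T$ we get
$$\delta_{t+1}\ge\frac{e^{V\delta_t}}{\lambda}\ge\frac{eV}{\lambda}\,\delta_t .$$
Therefore $1\ge\delta_T\ge(eV/\lambda)^T/\lambda>1$, a contradiction. ∎

### F. Proof of Theorem 3

**Part (i).** Define $\varphi(t)=t$ on $[0,1]$ and $\varphi(t)=1+(t^a-1)/a$ for $t\ge1$. When $a=0$, read the latter as $1+\ln t$. The function $\varphi$ is increasing and concave, with $\varphi(0)=0$ and $\varphi(t)\ge\min\{1,t\}$. Hence $G(x,y)=x\,\varphi(y/x)$ is non-decreasing in both arguments and at least $\min\{x,y\}$.

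Put $\kappa=4+8/(1-a)$ and $\gamma=C/\kappa$. Define $F_i(d)$ by
$$\theta+nL\le3\gamma d,\qquad\sum_jG\Big(\frac{b_j}{d},\ w_i(d)\frac{q_j}{q_i}\Big)\le C-\rho-3\gamma . \tag{15}$$
These inequalities imply (2), so they define a test.

We check convexity. In both cases $\theta$ is convex in $z$. For $0<a<1$, the function $\varphi(z^{1/a})$ equals $z^{1/a}$ up to $1$ and then follows its tangent, so it is convex. Each summand in (15) is thus a convex function of $z_j/z_i$. Multiplying the inequality by $z_i$ turns the summands into perspectives of convex functions and makes the right side linear. For $a=0$, the function $\varphi(e^z)$ is convex, so each summand is convex in $z_j-z_i$.

Now let the targets be achievable at $c$, and let $C=\kappa c$. Put $w_j=w_j(d_j)$, $\sigma_j=w_jd_j\ge b_j$ and $\nu=2/(1+a)$. By (3), $\sum_{j:\,d_j\le t}\sigma_j\le2ct$. Take $q_j\propto w_jd_j^{1-\nu}$ with $\theta=cd_{\min}$, so that the first inequality in (15) holds.

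We have $w_iq_j/q_i=(\sigma_j/d_i)(d_i/d_j)^\nu$. By the monotonicity of $G$ and by (7), the sum in (15) is at most
$$\sum_j\frac{\sigma_j}{d_i}\,\varphi\Big(\Big(\frac{d_i}{d_j}\Big)^\nu\Big)\le2c\int_0^\infty\varphi(t^{-\nu})\,dt=2c\Big(\frac{\nu}{\nu-1}+\frac{\nu}{1-a\nu}\Big)=\frac{8c}{1-a}.$$
This equals $(\kappa-4)c\le C-\rho-3\gamma$, as required.

**Part (ii), upper bound.** Put $\eta=1-1/a$. Use (8) with $h=1$ and $\kappa=2en^\eta(\ln n+2)^{1/a}+6$, after two changes. Replace $\theta$ by $n\max_jq_j$, and replace $q(K)$ by $n^\eta(\sum_{j\in K}q_j^a)^{1/a}$. Both changes strengthen the constraints, the second by Hölder's inequality. The resulting set is polyhedral in $z$.

Take the quanta (9), rescaled so that $n\max_jq_j=cd_{\min}$. For $j\in K$, each term $w_iq_j/q_i=w_j(d_i/d_j)^p$ is at most $2ec$, because $w_j\le2c$ and $d_j>d_i/n$. By (10), these terms sum to at most $ec(\ln n+2)$. Their $\ell_a$-norm is therefore at most $2ec(\ln n+2)^{1/a}$, so the constraints hold.

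**Part (ii), lower bound.** Let $n$ be large, $N=\lfloor(\log_2n)/(2a)\rfloor$ and $g=\lfloor n/N\rfloor$. Level $\ell\in\{1,\dots,N\}$ has $g$ flows of burst $2^\ell$. A scenario makes one flow in each level urgent, with target $3\cdot2^\ell$. The leftover flows, $d_\infty$, $L$ and the rates are chosen as in Step 2 of Theorem 1. All $g^N$ scenarios are achievable at capacity $1$.

Suppose a test that is convex in $z$ works with factor $\kappa$, and choose accepted quanta $q^\omega$ for each scenario. Label $\omega$ with an urgent flow of smallest quantum. Some flow $i$ labels a set $A$ of at least $g^{N-1}/N$ scenarios. Let $\pi_j$ be the fraction of $A$ in which $j$ is urgent.

Average the vectors $z^\omega$ over $A$ with weights proportional to $1/z_i^\omega$. The corresponding quanta $\bar q$ lie in $F_i(3b_i)$ and satisfy $\bar q_j/\bar q_i\ge\pi_j^{1/a}$.

For $j$ in a level other than that of $i$,
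$$\pi_j\le g^{N-2}/|A|\le N/g\le n^{-1/2}\le2^{-aN}.$$
Thus $b_i\pi_j^{1/a}\le1\le b_j$. Lemma 1 now gives $3\kappa\ge\sum_j\pi_j^{1/a}$, where the sum runs over these $N-1$ levels.

Let $H_m$ be the entropy, in nats, of the urgent flow of level $m$ when $\omega$ is uniform on $A$. By Jensen's inequality, level $m$ contributes $\sum_j\pi_j\,\pi_j^{-\eta}\ge e^{\eta H_m}$. The urgent flows of the $N-1$ levels determine $\omega\in A$, so subadditivity of entropy gives
$$\sum_mH_m\ge\ln|A|\ge(N-1)(\ln g-1).$$
A second use of Jensen's inequality yields
$$3\kappa\ge(N-1)(g/e)^\eta=\Omega\big(n^{1-1/a}(\ln n)^{1/a}\big).\qquad∎$$
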